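# Acceleration and Loss of Linear Convergence in the Spectral FR Conjugate Gradient Method with Limited Memory Step Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du and Chen removed the line search from a spectral Fletcher–Reeves method by computing the step length from a matrix \(Q_k\) and a factor \(\delta\). They suggested taking \(Q_k\) scalar or from limited memory BFGS (L-BFGS). We prove convergence rates for constant scalar matrices and for L-BFGS.

On strongly convex quadratics of condition number \(\kappa\), let \(Q_k\) be bounded by a multiple of the Hessian norm and satisfy the last \(M\) secant equations. An explicit \(\delta\) then gives relative accuracy \(\epsilon\) in \(O((\sqrt\kappa\log(1/\epsilon))^{(2M+2)/(2M+1)})\) descent steps of one gradient each. For SR1 matrices with logarithmic memory this is the optimal order \(\sqrt\kappa\log(1/\epsilon)\). For L-BFGS it is \(\kappa^{2/3}\log^{4/3}(1/\epsilon)\), and this bound also holds near the minimizer of a strongly convex function with Lipschitz Hessian.

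Nevertheless, on every two-variable strongly convex quadratic with distinct eigenvalues, and for every small fixed \(\delta\), standard L-BFGS gives error \(\exp(-\Theta(\sqrt k))\) from almost every starting point. Constant scalar matrices with small enough \(\delta\) give linear convergence on strongly convex quadratics, but no acceleration.

**Key words:** Unconstrained optimization; line search; limited memory BFGS; rate of convergence

## 1 Introduction

Conjugate gradient methods are a standard tool for the problem
\[
\min_{x\in\mathbb R^n}f(x) \tag{1}
\]
when \(n\) is large. They generate
\[
x_{k+1}=x_k+\alpha_kd_k. \tag{2}
\]
Write \(g_k=\nabla f(x_k)\), \(s_k=x_{k+1}-x_k\) and \(y_k=g_{k+1}-g_k\). In the spirit of the spectral methods of Birgin and Martínez [2], Zhang, Zhou and Li [3] rescaled the gradient term of the Fletcher–Reeves (FR) direction [1]:
\[
d_0=-g_0,\qquad d_k=-\theta_kg_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1},\qquad \theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{3}
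\]
Sun and Zhang [4] replaced the line search by the formula
\[
\alpha_k=-\frac{\delta\,g_k^Td_k}{d_k^TQ_kd_k}, \tag{4}
\]
with \(\delta>0\) and \(Q_k\) positive definite. Related step rules are studied in [5, 6].

Du and Chen [7] combined (3) with the step of [4]. They proved \(\liminf\|g_k\|=0\) when the level set is bounded, the gradient is \(\Lambda\)-Lipschitz, the eigenvalues of \(Q_k\) lie in \([\nu_{\min},\nu_{\max}]\), and \(\delta<\nu_{\min}/\Lambda\). They closed by proposing two choices of \(Q_k\): a multiple of the identity, and an L-BFGS matrix.

Conjugate gradients are used because they need order \(\sqrt\kappa\) steps on a quadratic where steepest descent needs order \(\kappa\). Global convergence theorems do not say whether this advantage survives without a line search. Exact curvature restores it, at the cost of a Hessian product or a second gradient in each step [8].

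There is reason for doubt when \(Q_k\) uses only past gradients. Powell [9] showed that FR can retain a direction nearly orthogonal to the gradient. Even with exact searches, the worst-case bounds of Das Gupta et al. [10] on strongly convex functions do not improve on steepest descent. The complexity bounds in [11, 12] concern modified methods with additional evaluations and safeguards. We know of no bound better than order \(\kappa\) for (2)–(4) with limited memory matrices.

We prove three results.

1. **Secant matrices accelerate the method.** On strongly convex quadratics, bounded matrices satisfying \(M\) secant equations give complexity \(O((\sqrt\kappa\log(1/\epsilon))^{(2M+2)/(2M+1)})\) for an explicit \(\delta\). For \(M=1\), which covers L-BFGS, this extends locally to strongly convex functions with Lipschitz Hessian (Theorem 5). On quadratics, if \(Q_k\) also dominates the Hessian, every fixed \(\delta\le1/2\) gives the same power of \(\kappa\) (Theorem 6).
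2. **L-BFGS can destroy linear convergence.** In two variables, with distinct eigenvalues and small fixed \(\delta\), it does so from almost every starting point. No choice of small \(\delta\) improves the worst-case power \(4/3\) of \(\log(1/\epsilon)\) (Theorem 7).
3. **A constant matrix \(\nu I\) with \(\delta<2\nu/\Lambda\) gives linear convergence** on strongly convex quadratics, but needs at least order \(\kappa\) steps in the worst case (Theorem 8).

For a quadratic with Hessian \(A\), the proofs follow the quantity \(J_k=d_k^TAd_k/\|g_k\|^2\), a discrete relative of Joachimsthal's integral for geodesics on an ellipsoid [14]. It is large when the direction is poor, and it drifts only when the curvature in (4) is wrong. With \(M\) secant equations the relative curvature error is \(O(J_k^{-M})\), so a poor direction slows its own deterioration.

Section 2 gives the algorithm and four lemmas. Section 3 proves the theorems, and Section 4 discusses their scope.

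## 2 Algorithm and lemmas

**Assumption**

(i) \(f\in C^2(\mathbb R^n)\), and there are \(0<\mu\le L\) and \(K\ge0\) such that for all \(x,y\),
\[
\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \nabla^2f(y)\preceq e^{K\|x-y\|}\nabla^2f(x).
\]

(ii) \(Q_0=LI\). For \(k\ge1\), \(Q_k\) is symmetric, \(0\prec Q_k\preceq LI\), and
\[
Q_ks_i=y_i\qquad(\max\{0,k-M\}\le i<k).
\]
Here \(M\ge1\), and \(f\) is quadratic if \(M\ge2\).

Put \(\kappa=L/\mu\). The second condition in (i) is a form of Bach's generalized self-concordance [15]. It holds with \(K=L_2/\mu\) if the Hessian is \(L_2\)-Lipschitz, and with \(K=0\) for quadratics.

Let \(\Lambda\) bound the Hessian norm. Two familiar constructions satisfy (ii).

*L-BFGS with \(r\) pairs* [16]. Start from \(\nu_kI\), with \(0<\nu_k\le\Lambda\), and apply
\[
Q\mapsto Q-\frac{Qss^TQ}{s^TQs}+\frac{yy^T}{s^Ty}
\]
with the last \(\min\{k,r\}\) pairs, oldest first. The *standard* choice is \(\nu_k=\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}\). Each update raises the norm by at most \(\Lambda\), so (ii) holds with \(M=1\) and \(L=(r+1)\Lambda\). On a quadratic the update preserves \(Q\succeq A\) [17], so \(\nu_k=\Lambda\) also gives \(Q_k\succeq A\).

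*Limited memory SR1 on a quadratic* [18]. Start from \(\Lambda I\) and use the last \(\min\{k,M\}\) pairs. Each update replaces \(E=Q-A\succeq0\) by \(E-Ess^TE/s^TEs\), and is skipped if \(Es=0\). The new matrix lies between \(0\) and \(E\) and annihilates \(s\). Hence (ii) holds with \(L=\Lambda\), and \(Q_k\succeq A\).

The algorithm is as follows.

**Step 0.** Choose \(x_0\) with \(g_0\ne0\) and \(\delta>0\). Set \(d_0=-g_0\) and \(k=0\).

**Step 1.** Compute \(\alpha_k\) from (4) and \(x_{k+1}\) from (2). Stop if \(g_{k+1}=0\).

**Step 2.** Compute \(d_{k+1}\) from (3), and update the pairs that define \(Q_{k+1}\).

**Step 3.** Increase \(k\) by one and return to Step 1.

Translate the minimizer to \(0\). Let \(A_k=\int_0^1\nabla^2f(x_k+zs_k)\,dz\), so that \(y_k=A_ks_k\). Define
\[
F_k=2(f(x_k)-f(0)),\quad b_k=\|g_k\|^2,\quad v_k=-d_k/b_k,\quad t_k=\|v_k\|^2,
\]
\[
a_k=v_k^TA_kv_k,\quad \gamma_k=\frac{\delta}{v_k^TQ_kv_k},\quad \rho_k=\gamma_ka_k,\quad \eta_k=\frac{\rho_k}{b_{k+1}}.
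\]
By (i), \(\mu\|x_k\|^2\le F_k\) and \(\mu F_k\le b_k\le LF_k\). Induction gives \(g_k^Tv_k=1\), as in [3, 7], and \(\theta_{k+1}=\rho_k\). The algorithm becomes
\[
x_{k+1}=x_k-\gamma_kv_k,\qquad g_{k+1}=g_k-\gamma_kA_kv_k,\qquad v_{k+1}=v_k+\eta_kg_{k+1}. \tag{5}
\]
In particular \(g_{k+1}^Tv_k=1-\rho_k\), so the algorithm does not stop when \(\rho_k<1\).

We shall follow
\[
J_k=a_kb_k,\quad J_{k+1/2}=a_kb_{k+1},\quad Y_k=g_k^TA_kv_k,\quad P_k=t_kF_k,\quad W_k=x_k^Tv_k.
\]
A bar, as in \(\bar a_k,\bar J_k,\bar Y_k\), means that \(A_{k-1}\) replaces \(A_k\). Finally, define \(\hat\rho_k\) by
\[
F_{k+1}=F_k-(2-\hat\rho_k)\gamma_k. \tag{6}
\]
By Taylor's formula, \(\hat\rho_k\) and \(\rho_k\) are both averages of \(\gamma_kv_k^T\nabla^2f\,v_k\) along the step. Thus \(|\log(\hat\rho_k/\rho_k)|\le K\|s_k\|\). For quadratics, bars and hats can be dropped.

**Lemma 1** *Under Assumption (i), \(t_{k+1}=t_k+(2-\rho_k)\eta_k\), and*
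\[
\begin{aligned}
P_{k+1}-P_k&=(2-\rho_k)\eta_kF_{k+1}-(2-\hat\rho_k)\gamma_kt_k,\\
W_{k+1}-W_k&=\eta_kg_{k+1}^Tx_{k+1}-\gamma_kt_k,
\end{aligned} \tag{7}
\]
\[
\bar J_{k+1}-J_k=\rho_k(\bar Y_{k+1}-Y_k),\qquad |\bar Y_{k+1}-Y_k|\le\rho_kL, \tag{8}
\]
\[
\big|J_{k+1/2}^{1/2}-J_k^{1/2}\big|\le\rho_k\sqrt L,\qquad \big|\bar J_{k+1}^{1/2}-J_{k+1/2}^{1/2}\big|\le\rho_k\sqrt L. \tag{9}
\]
*Moreover \(W_k^2\le P_k/\mu\), \(Y_k^2\le LJ_k\) and \(\bar Y_k^2\le L\bar J_k\).*

**Proof.** The formula for \(t_{k+1}\) and (7) follow from (5), (6) and \(g_{k+1}^Tv_k=1-\rho_k\). Put \(Z_k=g_{k+1}^TA_kv_k\). Factoring differences of squares gives
\[
b_{k+1}-b_k=-\gamma_k(Y_k+Z_k),\qquad \bar a_{k+1}-a_k=\eta_k(Z_k+\bar Y_{k+1}). \tag{10}
\]
Multiply these by \(a_k\) and \(b_{k+1}\) respectively and add. This proves the identity in (8). The inequality holds because both
\[
Y_k-Z_k=\rho_k\frac{\|A_kv_k\|^2}{a_k},\qquad \bar Y_{k+1}-Z_k=\rho_k\frac{g_{k+1}^TA_kg_{k+1}}{b_{k+1}}
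\]
lie in \([0,\rho_kL]\). The triangle inequality for \(\|g_{k+1}\|\) and \(\|A_k^{1/2}v_{k+1}\|\) gives (9). The last bounds are Cauchy–Schwarz. ∎

**Lemma 2** *Let the Assumption hold and let \(1\le m\le\min\{k,M\}\). Put \(\rho_*=\max_{k-m\le i<k}\rho_i\), and let \(J_*\) be the least of the \(m\) numbers \(\bar J_k,J_{k-1/2},\dots,J_{k-(m-1)/2}\). Then*
\[
\left|\frac{v_k^TQ_kv_k}{\bar a_k}-1\right|\le\left(\frac{L\rho_*^2}{J_*}\right)^m.
\]

**Proof.** The symmetric matrix \(E=Q_k-A_{k-1}\) has norm at most \(L\) and annihilates \(v_{k-1},\dots,v_{k-m}\). For \(m=1\), (5) gives
\[
|v_k^TEv_k|=\eta_{k-1}^2|g_k^TEg_k|\le L\rho_{k-1}^2/b_k,
\]
which is the claim.

For \(m\ge2\), \(f\) is quadratic. Set \(w_{2i}=g_i\), \(w_{2i+1}=A^{1/2}v_i\), \(c_{2i+1}=-\gamma_i\) and \(c_{2i+2}=\eta_i\). Then
\[
w_{j+1}=w_{j-1}+c_jA^{1/2}w_j.
\]
For \(j\ge2m\) we claim that
\[
w_j-c_{j-1}\cdots c_{j-m}A^{m/2}w_{j-m}\in\operatorname{span}\{w_{j-2},w_{j-4},\dots,w_{j-2m}\}.
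\]
This follows by induction on \(m\). Insert the statement for \((j-1,m-1)\) into the recurrence for \(w_j\), and use \(A^{1/2}w_i\in\operatorname{span}\{w_{i+1},w_{i-1}\}\).

Take \(j=2k+1\) and multiply by \(A^{-1/2}\). Modulo the kernel of \(E\), the vector \(v_k\) equals \(c_{j-1}\cdots c_{j-m}A^{(m-1)/2}w_{j-m}\). Since \(a_k=\|w_j\|^2\),
\[
\frac{|v_k^TEv_k|}{a_k}\le\prod_{i=j-m}^{j-1}\frac{Lc_i^2\|w_i\|^2}{\|w_{i+1}\|^2}.
\]
In each factor, \(|c_i|\|w_i\|^2\le\rho_*\) and \(\|w_i\|^2\|w_{i+1}\|^2=J_{i/2}\ge J_*\). ∎

**Lemma 3** *Let Assumption (i) hold. Suppose that \(\rho_k,\hat\rho_k<1\) for \(k<N\), and \(P_k\le\Pi\) for \(k\le N\). Then*
\[
\log\frac{F_0}{F_N}\ge\sum_{k<N}\min\left\{\frac14,\frac{\rho_k}{\sqrt{2\Pi J_{k+1/2}}}\right\}-\frac12.
\]

**Proof.** Put \(\xi_k=1-F_{k+1}/F_k\), so that \(\xi_k\ge\gamma_k/F_k\). By (7), \(P_{k+1}-P_k\ge\eta_kF_{k+1}-\xi_kP_k\). Therefore
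\[
\xi_k+\frac{P_{k+1}-P_k}{2\Pi}\ge\frac{\xi_k}2+\frac{\eta_kF_{k+1}}{2\Pi}\ge\sqrt{\frac{\gamma_k\eta_k(1-\xi_k)}{\Pi}}.
\]
If \(\xi_k\ge1/2\), the middle expression is at least \(1/4\). Otherwise use the last expression and \(\gamma_k\eta_k=\rho_k^2/J_{k+1/2}\). Now sum, using \(\xi_k\le\log(F_k/F_{k+1})\). ∎

The last lemma concerns the following planar setting.

**(P)** \(f(x)=\frac12x^TAx\), where \(A=\operatorname{diag}(\lambda_1,\lambda_2)\) and \(0<\lambda_1<\lambda_2\). Moreover \(Q_0=LI\), and for \(k\ge1\), \(Q_k\) is the standard L-BFGS matrix with \(r\ge1\) pairs.

Under (P), the positive constants \(c,C\) and those implied by \(O\) and \(\asymp\) depend only on \(A,L,r\). Put \(p=\lambda_1+\lambda_2\), \(q=\lambda_1\lambda_2\) and \(u(\psi)=(\sin\psi,\cos\psi)^T\). Write
\[
v_k=\sqrt{t_k}\,u(\psi_k),\qquad g_k=\frac{u(\psi_k)+\tau_ku'(\psi_k)}{\sqrt{t_k}}.
\]
Then \(\tau_0=0\). As functions of \((\psi,\tau)\), let
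\[
R=u^TAu,\quad B=\tfrac12R'=-\tfrac12(\lambda_2-\lambda_1)\sin2\psi,\quad S=\tau B,\quad \omega=\min\{1,\tau^2+\sin^22\psi\}.
\]
We have
\[
Au=Ru+Bu',\quad B^2=pR-R^2-q,\quad B'=p-2R,\quad J=R(1+\tau^2),\quad Y=R+S.
\]
For \(\rho_k<1\), substitution in (5) gives
\[
\tau_{k+1}=\tau_k-\rho_k\frac{B_k}{R_k},\qquad \psi_{k+1}=\psi_k+\arctan\frac{\rho_k\tau_{k+1}}{1-\rho_k+\tau_{k+1}^2}. \tag{11}
\]
Taking \(\psi\) modulo \(\pi\), the fixed points are the two zeros of \(\omega\). We call \((0,0)\) the *saddle* and \((\pi/2,0)\) the *center*.

**Lemma 4** *Under (P), there is an analytic function \(\Psi(\psi,\tau)=O(\omega^2)\), independent of \(\delta\) and \(\pi\)-periodic in \(\psi\), with the following property. For all small \(\delta\), we have \(\rho_k\asymp\delta\), and \(V=J-\delta Y-\delta^3\Psi\) satisfies*
\[
V_{k+1}-V_k\asymp\delta^4\omega_k^2/J_k\qquad(k\ge2). \tag{12}
\]

**Proof.** *The step length.* The matrix \(Q_k\) is a positive definite, analytic, periodic function of the stored angles. By compactness \(\rho_k\asymp\delta\), and so \(\psi_{k+1}-\psi_k=O(\delta)\).

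For \(k\ge1\), the secant equation gives \(Q_k-A=\chi_ku'(\psi_{k-1})u'(\psi_{k-1})^T\) for some number \(\chi_k\). Hence
\[
\rho_k=\frac{\delta R_k}{R_k+\chi_k\sin^2(\psi_k-\psi_{k-1})}. \tag{13}
\]
If all stored angles coincide, only the first update changes the matrix. It produces \(\nu u'u'^T+Auu^TA/R\), where \(\nu=p-q/R\), and then \(\chi=p-2q/R\). In general, therefore, \(\chi_k=p-2q/R_k+O(\delta)\).

For \(k\ge2\), (11) and (13) give \(\sin(\psi_k-\psi_{k-1})=(1+O(\delta))\delta\tau_k/(1+\tau_k^2)\). It follows that
\[
\rho_k-\delta=\frac{\delta^3}{J_k}\big(\varphi_k+O(\delta\omega_k)\big),\qquad \varphi(R,J)=\Big(1-\frac RJ\Big)\Big(\frac{2q}R-p\Big). \tag{14}
\]

*A sum of squares.* Let a dot denote differentiation along the vector field
\[
\dot\psi=\frac{\tau}{1+\tau^2},\qquad \dot\tau=-\frac BR.
\]
Then \(\dot J=0\), \(\dot R=2RS/J\), and
\[
\dot S=-\frac{B^2}R+\frac{B'\tau^2}{1+\tau^2}=-R+\frac qR+\frac{2R^2-pR}J,\qquad
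\ddot S=\frac{2RS}J\Big(-1-\frac q{R^2}+\frac{4R-p}J\Big).
\]
Define
\[
\Phi_0=\int_J^R\varphi(z,J)\,dz+\varphi S-\frac12S\dot S+\frac{S^3}J.
\]
Since \(\partial_R\varphi=-2q/R^2+p/J\), differentiation gives
\[
\dot\Phi_0=\varphi\dot Y-\frac{\dot S^2}2+\frac{RS^2}J\left[\Big(\frac{2p}J-\frac{4q}{R^2}\Big)+\Big(1+\frac q{R^2}-\frac{4R-p}J\Big)+\Big(\frac{3q}{R^2}-3+\frac{6R-3p}J\Big)\right].
\]
The bracket equals \(-2(1-R/J)\). Thus
\[
\varphi\dot Y-\dot\Phi_0=\tfrac12\dot S^2+2S^2\dot\psi^2. \tag{15}
\]

To make this nondegenerate at the fixed points, we use the familiar device of a small cross term. Let \(\Phi=\Phi_0-\zeta\cos(2\psi)S\dot S\), where \(0<\zeta\le1/8\). Then
\[
\varphi\dot Y-\dot\Phi\ge\tfrac14\dot S^2+S^2\dot\psi^2+\zeta\cos(2\psi)S\ddot S. \tag{16}
\]
The ratio \(\ddot S/S\) equals \(4(\lambda_2-\lambda_1)/\lambda_2\) at the saddle and \(-4(\lambda_2-\lambda_1)/\lambda_1\) at the center. So \(\cos(2\psi)S\ddot S\ge cS^2\) in fixed neighborhoods of these points. There also \(S^2+\dot S^2\ge c\omega^2\), because the leading quadratic forms of \(S\) and \(\dot S\) have no common nontrivial zero.

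Outside these neighborhoods, the first two terms of (16) have a positive lower bound. Indeed, with \(z=\tau^2/(1+\tau^2)\in[0,1]\), the quantities \(S\dot\psi=Bz\) and \(\dot S=-B^2/R+B'z\) vanish together only when \(B=z=0\). Also \(S\ddot S\) is bounded. Fixing \(\zeta\) small, we obtain
\[
\varphi\dot Y-\dot\Phi\asymp\omega^2. \tag{17}
\]
For the upper bound, note that \(\dot S^2\), \(S^2\dot\psi^2\) and \(S\ddot S\) are all \(O(\omega^2)\).

*Discretization.* Put \(\Psi=\Phi/J\). It vanishes to fourth order at both fixed points, and \(Y\) has critical points there. For \(|\tau|\ge1\), the explicit formula gives \(\partial_\psi^i\partial_\tau^j\Psi=O(|\tau|^{-j})\) for \(i+j\le2\). By (11),
\[
\tau_{k+1}-\tau_k=\rho_k\dot\tau_k,\qquad \psi_{k+1}-\psi_k=\rho_k\dot\psi_k+O(\delta^2\sqrt{\omega_k}/J_k),
\]
where \(\dot\tau=O(\sqrt\omega)\) and \(\dot\psi=O(\sqrt{\omega/J})\). Taylor's formula now yields
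\[
Y_{k+1}-Y_k=\rho_k\dot Y_k+O(\delta^2\omega_k),\qquad \Psi_{k+1}-\Psi_k=\frac{\rho_k\dot\Phi_k+O(\delta^2\omega_k^2)}{J_k}.
\]
Both \(\varphi\) and \(\dot Y\) are \(O(\omega)\). By (8) and (14),
\[
\begin{aligned}
V_{k+1}-V_k&=(\rho_k-\delta)(Y_{k+1}-Y_k)-\delta^3(\Psi_{k+1}-\Psi_k)\\
&=\frac{\delta^3\rho_k}{J_k}\big(\varphi_k\dot Y_k-\dot\Phi_k+O(\delta\omega_k^2)\big).
\end{aligned}
\]
For small \(\delta\), (17) gives (12). ∎

## 3 Convergence analysis for the algorithm

The first theorem uses one extra gradient to measure the curvature at the start. Put
\[
s_{-1}=-\frac{g_0}L,\qquad \lambda=\frac{s_{-1}^T(\nabla f(x_0+s_{-1})-g_0)}{\|s_{-1}\|^2}.
\]

**Theorem 5** *There is an absolute constant \(c_0>0\) with the following property. Let the Assumption hold, and let \(K\sqrt{F_0/\mu}\le c_0\), which is automatic for quadratics. Given \(N\ge1\), take*
\[
\delta=h\sqrt{\lambda/L},\qquad h=c_0N^{-1/(2M+2)}.
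\]
*Then \(f(x_0)>f(x_1)>\dots>f(x_N)\), and*
\[
F_N\le2F_0\exp\left(-\frac{c_0\,N^{(2M+1)/(2M+2)}}{9\sqrt\kappa}\right). \tag{18}
\]

**Proof.** All implied constants are absolute and independent of \(c_0\), which we take small. Let \(A_{-1}\) be the mean Hessian on \([x_0,x_0+s_{-1}]\), so that \(\bar J_0=\lambda\). Put
\[
D=\sqrt{F_0/\mu},\qquad \sigma_k=K(\|s_{k-1}\|+\|s_k\|),\qquad e_k=(8h^2)^{\min\{k,M\}}+\sigma_k.
\]
Then \(\delta^2L=h^2\lambda\), \(\delta\le h\), \(P_0\le1/\mu\), and
\[
e^{-\sigma_k}A_{k-1}\preceq A_k\preceq e^{\sigma_k}A_{k-1}. \tag{19}
\]
We prove the following by induction on \(k<N\):

(a) \(\rho_k\) and \(\hat\rho_k\) are at most \(2\delta\), and differ from \(\delta\) by at most \(3\delta e_k\);

(b) \(J_k,J_{k+1/2},\bar J_{k+1}\in[\lambda/2,2\lambda]\);

(c) \(P_{k+1}\le5/\mu\).

Assume these for all indices below \(k\).

*Proof of (a).* For \(0\le i<k\), (6) gives \(\gamma_i\le F_i-F_{i+1}\). Hence
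\[
\sum_{0\le i<k}\|s_i\|\le\sqrt{5/\mu}\sum_{0\le i<k}\frac{F_i-F_{i+1}}{\sqrt{F_i}}\le2\sqrt5D.
\]
If \(k\ge1\), Lemma 2 gives
\[
|v_k^TQ_kv_k/\bar a_k-1|\le(8h^2)^{\min\{k,M\}}\le1/2. \tag{20}
\]
Consequently
\[
\|s_k\|\le2\delta\sqrt{b_k/(\mu\bar J_k)}\le2h\sqrt{2F_k/\mu}\le D.
\]
Also \(\|s_{-1}\|,\|s_0\|\le D\). Thus \(\sum_{i\le k}\sigma_i\le11c_0\).

For \(k\ge1\), (a) follows from (19), (20) and \(|\log(\hat\rho_k/\rho_k)|\le\sigma_k\). For \(k=0\), it follows from \(0<\rho_0,\hat\rho_0\le\delta\) and \(e_0\ge1\). The choice of \(h\) also gives
\[
h^2\sum_{i\le k}e_i\le h^2\big(2+N(8h^2)^M+11c_0\big)=O(c_0^2). \tag{21}
\]

*Proof of (b).* By (19), for \(i\le k\),
\[
|J_i-\bar J_i|=O(\sigma_i\lambda),\qquad |Y_i-\bar Y_i|=O(\sigma_i\sqrt{L\lambda}).
\]
Summing (8), we obtain
\[
J_k-\delta Y_k=\lambda-\delta\bar Y_0+\sum_{i<k}(\rho_i-\delta)(\bar Y_{i+1}-Y_i)+O(c_0\lambda).
\]
The \(i\)-th summand is at most \(6h^2\lambda e_i\) in absolute value. By Lemma 1, \(\delta|\bar Y_0|\) and \(\delta|Y_k|\) are \(O(h\lambda)\). Hence (21) gives \(J_k=(1+O(c_0))\lambda\), and (9) gives the rest of (b).

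*Proof of (c).* Both \(g_i^Tx_i\) and \(F_i\) are averages of \(x_i^T\nabla^2f\,x_i\) over \([0,x_i]\). Therefore \(g_i^Tx_i\ge e^{-K\|x_i\|}F_i\). This implies \(P_0\le(2-\delta)W_0\) and \(F_i-g_i^Tx_i\le KF_i^{3/2}/\sqrt\mu\).

By (7), the increment of \(P-(2-\delta)W\) in step \(i\) is
\[
(\delta-\rho_i)\eta_iF_{i+1}+(\hat\rho_i-\delta)\gamma_it_i+(2-\delta)\eta_i(F_{i+1}-g_{i+1}^Tx_{i+1}).
\]
Both \(\eta_iF_{i+1}\) and \(\gamma_it_i\) are at most \(\rho_i/\mu\). By (21), the first two terms contribute \(O(c_0^2/\mu)\) in total.

For the third term use \(\eta_i\le t_{i+1}-t_i\). With \(P^*=\max_{i\le k+1}P_i\), summation by parts gives
\[
\sum_{i\le k}(t_{i+1}-t_i)F_{i+1}^{3/2}\le t_{k+1}F_{k+1}^{3/2}+\sum_{i\le k}t_i(F_i^{3/2}-F_{i+1}^{3/2})\le3P^*\sqrt{F_0}.
\]
So the third term contributes at most \(6c_0P^*\). Since \(P^*\le P_{k+1}+5/\mu\) and \(W_{k+1}^2\le P_{k+1}/\mu\),
\[
\mu P_{k+1}\le2\sqrt{\mu P_{k+1}}+O(c_0)(1+\mu P_{k+1}).
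\]
For small \(c_0\) this forces \(\mu P_{k+1}\le5\), completing the induction.

Descent follows from (a) and (6). For \(k\ge1\) we have \(e_k=O(c_0)\), so \(\rho_k\ge\delta/2\). Lemma 3 with \(\Pi=5/\mu\) gives
\[
\log\frac{F_0}{F_N}\ge\frac{(N-1)h}{\sqrt{80\kappa}}-\frac12\ge\frac{Nh}{9\sqrt\kappa}-\log2.
\]
This is (18). ∎

For L-BFGS with a fixed number of pairs, (18) gives \(F_N\le\epsilon F_0\) with \(N=O(\kappa^{2/3}\log^{4/3}(2/\epsilon))\).

For SR1 on a quadratic with \(M=\lceil\log N\rceil\), we have \(h\ge c_0e^{-1/2}\), so \(N=O(\sqrt\kappa\log(2/\epsilon))\) suffices. This order is optimal among first-order methods in high dimension [13]. In neither case does the choice of \(\delta\) use \(\mu\).

The next theorem shows that, for matrices dominating the Hessian, the power of \(\kappa\) needs no tuning.

**Theorem 6** *Let the Assumption hold with \(f\) quadratic and \(Q_k\succeq A\). Let \(0<\delta\le1/2\) and \(0<\epsilon\le1/e\), and put \(G=\sqrt\kappa\,\epsilon^{-\delta}\log(1/\epsilon)\). Then every step decreases \(f\), and \(F_N\le\epsilon F_0\) whenever*
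\[
N\ge C\left[G(\delta^{-1}+M)+G^{(2M+2)/(2M+1)}\right],
\]
*where \(C\) is an absolute constant.*

**Proof.** Since \(Q_k\succeq A\), we have \(\rho_k\le\delta\), and (6) gives descent. Suppose that \(F_N>\epsilon F_0\).

First we bound \(P_k\). Put \(U_k=P_k-2W_k+2/\mu\). Then \(U_k\ge P_k/2\) by Lemma 1, and \(U_0\le2/\mu\) because \(P_0=W_0\). By (7),
\[
U_{k+1}-U_k\le\rho_k\gamma_kt_k\le2\delta U_k(1-F_{k+1}/F_k).
\]
Hence \(U_k\le U_0(F_0/F_k)^{2\delta}\), and \(P_k\le\Pi:=4\epsilon^{-2\delta}/\mu\) for \(k\le N\).

Next we bound \(J_k\). Put
\[
T=L\big(1+2\delta M+\delta N^{1/(2M+2)}\big)^2,\qquad E_k=J_k-\delta Y_k.
\]
By Lemma 1, \(|E_k-J_k|\le\frac12\sqrt{TJ_k}\) and \(E_{k+1}-E_k\le(\delta-\rho_k)\delta L\le T\).

If \(J_k\ge T\), then (9) and \(J_0\le L\) show that \(k\ge M\), and that Lemma 2 applies with \(m=M\) and \(J_*\ge L\delta^2N^{1/(M+1)}\). Thus \(\delta-\rho_k\le\delta N^{-M/(M+1)}\), and \(E_{k+1}-E_k\le T/N\).

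Summing from the last index at which \(J<T\), we get \(E_k\le7T/2\) for \(k\le N\). Hence \(J_k\le7T\), and \(J_{k+1/2}\le16T\) by (9).

Finally, let \(1\le k<N\). If \(\rho_k\ge\delta/2\), then \(\rho_k/\sqrt{J_{k+1/2}}\ge\delta/(8\sqrt T)\). Otherwise Lemma 2 with \(m=1\) gives \(J_k<L\rho_{k-1}^2\), and (9) gives
\[
\frac{\rho_{k-1}}{\sqrt{J_{k-1/2}}}\ge\frac1{2\sqrt L}\ge\frac{\delta}{8\sqrt T}.
\]
So one of any two consecutive steps satisfies this bound. By Lemma 3,
\[
\log(1/\epsilon)+\frac12\ge\lfloor N/2\rfloor\frac{\delta}{8\sqrt{2\Pi T}}.
\]
Thus \(N=O\big(G(\delta^{-1}+M+N^{1/(2M+2)})\big)\), which is impossible when \(C\) is large. ∎

We now show that the superlinear power of \(\log(1/\epsilon)\) for L-BFGS is real.

**Theorem 7** *Under (P), there are \(\delta_0,c,C>0\), depending only on \(A,L,r\), such that the following holds for every \(\delta\in(0,\delta_0]\).*

*(a) For every \(x_0\) outside a countable union of lines, and all sufficiently large \(k\),*
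\[
F_0e^{-C\sqrt k/\delta}\le F_k\le F_0e^{-c\sqrt k/\delta}.
\]

*(b) There is a starting point, depending on \(\delta\), for which \(F_N\ge F_0\exp(-CN^{3/4})\) for all \(N\).*

**Proof.** By symmetry, and apart from starts on the axes, we may take \(\psi_0\in(0,\pi/2)\). For small \(\delta\) we have \(V\asymp J\). Since \(1-F_{k+1}/F_k=\rho_k(2-\rho_k)b_k/(J_kF_k)\),
\[
\log(F_k/F_{k+1})\asymp\delta/J_k. \tag{22}
\]
Let \(V^*=(1-\delta)\lambda_2\) be the value of \(V\) at the saddle. Then
\[
V-V^*=R\tau^2-\delta S-(1-\delta)(\lambda_2-\lambda_1)\sin^2\psi-\delta^3\Psi\le C\tau^2-c\sin^2\psi. \tag{23}
\]

*Proof of (b).* Take \(\psi_0=\delta^2\). Then \(\tau_1\asymp\delta^3\) and \(V_2=V^*+O(\delta^4)\). Let \(k_1\ge2\) be the first index with \(V_k\ge V^*+1\). Before \(k_1\), the numbers \(J_k\) and \(\tau_k\) are bounded by a constant. We show that \(k_1=O(\delta^{-4})\).

Call a passage of \(\psi_k\) through an interval \([\pi/8,3\pi/8]+j\pi\) a *crossing*. A crossing takes at least \(c/\delta\) steps with \(\omega_k\ge1/2\). Before \(k_1\), it therefore raises \(V\) by at least \(c\delta^3\), by (12). So there are \(O(\delta^{-3})\) crossings before \(k_1\).

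While \(0<\psi_k\le\pi/2\), (11) shows that \(\tau_k\) does not decrease and that \(\psi_k\) gains at least \(c\delta^4\) per step. The first crossing is thus completed within \(O(\delta^{-4})\) steps, unless \(k_1\) comes earlier.

After that crossing \(V_k>V^*\), so (23) gives \(|\sin\psi_k|\le C|\tau_k|\). Hence \(|\tau_{k+1}-\tau_k|\le C\delta|\tau_k|\), and \(\tau_k\) stays positive. After \(j\) crossings, (23) gives \(\tau_k\ge c\sqrt{j\delta^3}\). The next crossing is then completed within \(C\delta^{-1}(j\delta^3)^{-1/2}\) steps. Summing over \(j=O(\delta^{-3})\) proves \(k_1=O(\delta^{-4})\).

For \(k\ge k_1\), (23) gives \(\omega_k\ge c\), so \(V_{k+1}^2-V_k^2\ge c\delta^4\). Together with \(J_k\ge\lambda_1\), this gives \(J_k\ge c\max\{1,\delta^2\sqrt k\}\) for all \(k\). By (22),
\[
\log(F_0/F_N)\le C\min\{\delta N,\sqrt N/\delta\}\le CN^{3/4}.
\]

*Proof of (a).* If \(V_k\to\infty\), then eventually \(\omega_k=1\), and (12) gives \(J_k\asymp\delta^2\sqrt k\) for large \(k\). The claimed bounds follow from (22). It remains to show that
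\[
\mathcal E=\{\psi_0\in(0,\pi/2):V_k\text{ is bounded}\}
\]
is countable.

If \(\psi_0\in\mathcal E\), then \(\omega_k\to0\) by (12), so the orbit converges to the center or to the saddle. For each \(\rho_k\), the map (11) is a bijection fixing the center, so the orbit never lands on the center. Since \(V\) has a strict local minimum there and \(V_k\) is nondecreasing for \(k\ge2\), the limit is the saddle. Thus \(\psi_0\in\mathcal E\) exactly when \(V_k\le V^*\) for all \(k\ge2\). In particular, \(\mathcal E\) is closed in \((0,\pi/2)\).

For \(k\ge r\), the state \(X_k=(\tau_k,\psi_k,\dots,\psi_{k-r})\) evolves under an analytic map \(\mathcal T\). By (11) and (13), its derivative at the saddle state \(X=0\) consists of a shift of the stored angles and the map
\[
\tau^+=\tau+\delta(1-\lambda_1/\lambda_2)\psi,\qquad \psi^+=\psi+\frac{\delta}{1-\delta}\tau^+.
\]
This block has determinant \(1\) and trace greater than \(2\). The other eigenvalues are zero. So the fixed point is hyperbolic, with one unstable direction.

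The stable manifold theorem now gives a neighborhood \(\mathcal U\) of \(0\) and an analytic function \(H:\mathcal U\to\mathbb R\) with two properties:

- if the orbit of \(X\) stays in \(\mathcal U\) and tends to \(0\), then \(H(X)=0\);
- if \(H(X)=0\), then the orbit of \(X\) tends to \(0\).

Invertibility of \(\mathcal T\) is not needed. As in Irwin [19], apply the analytic inverse function theorem to the map that sends a null sequence \((X_k)\) to the stable component of \(X_0\) and the sequence \((X_{k+1}-\mathcal T(X_k))\). Hyperbolicity makes its derivative at zero invertible.

There is a smaller open neighborhood \(\mathcal U'\) such that an orbit from \(\mathcal E\) that is in \(\mathcal U'\) at a time \(k\ge r+2\) never leaves \(\mathcal U\). Indeed, one step of (11) at most doubles the distance from the saddle. An orbit leaving \(\mathcal U\) must therefore visit a fixed annulus, where (12) raises \(V\) by a fixed amount. If \(\mathcal U'\) is small enough, this carries \(V\) above \(V^*\).

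Given \(\psi_0\in\mathcal E\), choose \(k\ge r+2\) with \(X_k\in\mathcal U'\). Near \(\psi_0\), the set \(\mathcal E\) is the zero set of \(H(X_k)\), which is analytic in the initial angle. The non-isolated points of \(\mathcal E\) thus form an open and closed subset of \((0,\pi/2)\). The proof of (b) shows that \(\delta^2\notin\mathcal E\), so this subset is empty. Hence \(\mathcal E\) is countable. ∎

The scalar choice behaves differently.

**Theorem 8** *Let \(f\) be a strongly convex quadratic whose Hessian has extreme eigenvalues \(\mu\) and \(\Lambda\). Let \(Q_k=\nu I\) for all \(k\), with \(\delta<2\nu/\Lambda\). For every \(x_0\), either the algorithm stops or \(\sup_kF_{k+1}/F_k<1\). If \(x_0\) is an eigenvector for \(\mu\), then \(F_{k+1}=(1-\delta\mu/\nu)^2F_k\).*

**Proof.** The last statement is immediate from (5). All vectors remain in the Krylov space of \(x_0\), so we may assume that \(A\) has simple eigenvalues. Constants below depend on \(A\) and \(\delta/\nu\).

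With \(R_k=a_k/t_k\), the numbers \(\rho_k=\delta R_k/\nu\) lie in a compact subset of \((0,2)\). Since \(1-F_{k+1}/F_k\ge\rho_k(2-\rho_k)\mu/J_k\), it suffices to bound \(J_k\).

Lemma 1 and (10) give
\[
R_{k+1}-R_k=\frac{\rho_kR_{k+1}}{J_{k+1}}\big(2Y_{k+1}+O(1)\big).
\]
Put \(E_k=J_k-\rho_kY_k=J_k+O(\sqrt{J_k})\). By (8),
\[
E_{k+1}-E_k=-(\rho_{k+1}-\rho_k)Y_{k+1}\le\frac{C-cY_{k+1}^2}{J_{k+1}}. \tag{24}
\]

Suppose \(J_k\) is unbounded. Choose indices \(l\) with \(E_l=\max_{k\le l}E_k\to\infty\), and put \(m=\lfloor\sqrt{J_l}\rfloor\). By (8), \(J_{k+1}-J_k=O(1)\). Hence \(l\ge m\) for large \(l\), and \(J_k=m^2+O(m)\) for \(l-m\le k\le l\).

Summing (24) over this window gives \(\sum Y_k^2=O(m)\), and so \(\sum|Y_k|=O(m)\). By (10) and Lemma 1, each of \(a_k,b_k,t_k,\rho_k\) is then constant on the window up to a factor \(1+O(1/m)\).

Interpolate \(g_k/\sqrt{b_l}\) and \(A^{1/2}v_k/\sqrt{a_l}\) linearly in the time \((k-l)/m\). By (5) and the Arzelà–Ascoli theorem, a subsequence converges on \([-1,0]\) to a solution of
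\[
z'=-\rho A^{1/2}w,\qquad w'=\rho A^{1/2}z,\qquad \|z\|\equiv1,
\]
with \(\rho>0\). In an eigenbasis, \(z_i(s)=c_i\cos(\rho\sqrt{\lambda_i}\,s+\phi_i)\). The frequencies are distinct and positive, so \(\|z\|^2\) can be constant only if every \(c_i\) vanishes. This is a contradiction. ∎

## 4 Discussion

The two choices proposed in [7] have opposite strengths. A constant scalar matrix gives linear convergence on quadratics, but its worst case is no better than that of steepest descent. L-BFGS lowers the dependence on the condition number to at most \(\kappa^{2/3}\), but can lose linear convergence. With a tuned \(\delta\), limited memory SR1 recovers the full conjugate gradient order on quadratics from logarithmically many pairs.

(1) Acceleration requires leaving the range \(\delta<\nu_{\min}/\Lambda\) of [7]. In that range, a start on an eigenvector for the least eigenvalue \(\mu\) gives \(x_{k+1}=(1-\rho_k)x_k\) with \(\rho_k<\mu/\Lambda\), whatever the matrices are. Theorems 5 and 6 show that descent survives outside that range. Theorem 7 covers all small \(\delta\), so it applies inside it as well.

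(2) These results concern the unrestarted method (2)–(4) in exact arithmetic. Nesterov's method [20] attains order \(\sqrt\kappa\) globally on smooth strongly convex functions, while Theorem 5 is only local for nonquadratic functions.

(3) Theorem 7(b) shows that the exponent \(3/4\) in (18) for \(M=1\) cannot be improved by another small constant \(\delta\). We have not proved that the power \(\kappa^{2/3}\) is sharp, nor that the exponents for \(M\ge2\) are. It also remains open whether Theorem 7(a) holds for larger \(\delta\), or for generic starting points in higher dimension.
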